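\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\Z{{\mathbb Z}}
\def\C{{\mathcal C}}
\def\D{{\mathcal D}}
\def\LP{{\rm LP}}
\def\conv{{\rm conv}}
\def\stab{{\rm stab}}
\def\per{{\rm per}}
\def\chk{{\rm chk}}

\title{Patch-based priors for image restoration and the sharpness of the clique LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary image restoration when one fixed potential acts on every patch and only the observed image varies. For generic potentials of any patch size we prove a dichotomy: the problem is one-dimensional, or submodular after complementing variables, or NP-hard. Genericity cannot be dropped, as further potentials are solvable by matching. For the $2\times2$ pattern-based potentials used by Khajavirad and Wang, we determine exactly when their clique LP is sharp for all data terms, and we show that all remaining cases are NP-hard. Lastly, we prove that the benchmark model on which this LP solved all of their instances is NP-hard, with its original parameters and black and white observations.
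\end{abstract}

\section{Introduction}

In a graphical model for image restoration, the prior is usually chosen once and then applied at every position of every image. The resulting binary polynomial optimization problems are very special. Their nonlinear terms are determined by the size of the image, and the input enters through the linear terms alone. Khajavirad and Wang~\cite{KW} tested a linear programming (LP) relaxation, the \emph{clique LP}, on $1500$ such problems from a benchmark of Crama and Rodr\'iguez-Heck~\cite{CR}. It returned a binary solution every time, even when the observed image was pure noise. In this paper we ask whether this is a property of the prior. For which priors does the clique LP restore every image optimally, and for which priors can any efficient algorithm do so?

\paragraph{Patch-based priors.}
A \emph{pixel} is a point of $\Z^2$; the value $1$ is black and $0$ is white. Fix $m\ge2$. A \emph{patch} is an $m\times m$ square of pixels, and a \emph{prior} is a rational-valued function $f$ of the $m^2$ values in a patch. Given a rectangle $V\subset\Z^2$ and a \emph{data term} $h\in\mathbb Q^V$, the inference problem is
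\begin{equation}\label{map}\tag{MAP}
\min_{x\in\{0,1\}^V}\; E(x):=\sum_{C\in\C}f(x_C)+\sum_{p\in V}h_px_p,
\end{equation}
where $\C$ is the set of patches contained in $V$. The prior is not part of the input. A black and white observation $y$ under bit-flipping noise gives $h_p=\alpha(1-2y_p)$ for a parameter $\alpha>0$. A gray-level observation under Gaussian noise can give any $h$. In the \emph{padded} version of the problem, $\C$ consists of all patches that meet $V$, and $x$ is zero outside $V$. We use padding only where we say so.

\paragraph{LP relaxations.}
For $r\ge m$, call an $r\times r$ square a \emph{window}. A feasible point of $\LP_r$ assigns to each window $W$ a probability distribution on $\{0,1\}^{W\cap V}$, so that any two of them agree on their common pixels. Its objective is the sum of the expectations of the terms of $E$. Written in the moments $z_e=\mathbb E\prod_{p\in e}x_p$, the relaxation $\LP_m$ is the clique LP. For $m=2$, the relaxation $\LP_3$ is at least as strong as the \emph{multi-clique LP} of~\cite{KW}, because each additional inequality of the latter involves only patches through a common pixel. A relaxation is \emph{sharp} on an instance if its optimal value is $\min E$. We call a prior \emph{hard} if Problem~\ref{map} is NP-hard and, for every $r$, there is an instance on which $\LP_r$ is not sharp.

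\paragraph{Literature review.}
The clique LP is sharp for all choices of the potentials exactly when the hypergraph is $\alpha$-acyclic~\cite{KW,DK}. This fails for images, and it says nothing about a fixed prior. Fixed potentials are the subject of valued constraint satisfaction. With binary labels and arbitrary unary terms, every non-submodular potential is NP-hard~\cite{KZ,CCJK}, even on planar instances~\cite{FZ}, and the basic LP solves all tractable finite-valued languages~\cite{TZ}. The reductions behind these results choose where the potential is applied. Likewise, Barahona's reduction for planar Ising models in a field~\cite{Bar} chooses the graph. Problem~\ref{map} offers no such choice, and it has non-submodular tractable cases. At the other extreme, Aharonov and Irani~\cite{AI} construct hard translation-invariant problems with no data term. Ben-Eliezer, Korman and Reichman~\cite{BKR} study the fewest changes that remove a given pattern from an array. They solve this problem in dimension one and note that it is NP-hard for some patterns in dimension two. We know of no earlier classification of patch-based priors, and of no earlier hardness result for the model of~\cite{CR}.

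\paragraph{Our contributions.}
We classify all \emph{regular} priors of every patch size (Theorem~\ref{th:dich}). These include all pairwise priors and, for each $m$, all priors outside finitely many hyperplanes. Regularity is needed: penalizing a single typical pattern is tractable by matching, although it lies in neither tractable class of the dichotomy (Theorem~\ref{th:match}). We then classify all pattern-based potentials of~\cite{KW}, regular or not (Theorem~\ref{th:pattern}). Unless ${\rm P}={\rm NP}$, the clique LP solves every one of them that is tractable at all.

These results allow arbitrary data terms. For the benchmark we prove hardness with its own bit-flipping data term (Theorem~\ref{th:bench}). We give a $10\times16$ image on which the clique LP and the multi-clique LP both fail, and we show that at every positive noise level they fail on almost all sufficiently large images (Proposition~\ref{pr:random}).

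\paragraph{Organization.}
Section~\ref{sec:general} treats patches of arbitrary size. Section~\ref{sec:pattern} is devoted to pattern-based potentials, and Section~\ref{sec:bench} to the benchmark.

\section{A dichotomy for patch-based priors}\label{sec:general}

For distinct pixels $p,q$ and $x\in\{0,1\}^{\Z^2}$, define the \emph{coupling}
$$
J_{pq}(x):=\sum_{C\ni p,q}\big(f(x^{11}_C)+f(x^{00}_C)-f(x^{10}_C)-f(x^{01}_C)\big).
$$
The sum is over all patches of $\Z^2$ containing $p$ and $q$, and $x^{ij}$ is $x$ with $(x_p,x_q)$ set to $(i,j)$. Let $S:=\{w\ne0:J_{0w}\not\equiv0\}$, a finite set with $S=-S$. The \emph{interaction graph} $\Gamma$ joins $p$ and $q$ when $q-p\in S$.

Expand the formal sum of $f$ over all patches as $\sum_Ac_A\prod_{p\in A}x_p$. Then $J_{pq}=\sum_{A\ni p,q}c_A\prod_{s\in A\setminus\{p,q\}}x_s$. Hence every $A$ with $c_A\ne0$ is a clique of $\Gamma$, and
\begin{equation}\label{eq:common}
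\text{$J_{pq}$ depends only on the common neighbors of $p$ and $q$ in $\Gamma$.}
\end{equation}
We say that $f$ is
\begin{itemize}
\item \emph{one-dimensional} if $S$ lies on a line;
\item \emph{switchable} if there is $\xi\in\{0,1\}^{\Z^2}$ with $(-1)^{\xi_p+\xi_q}J_{pq}(x)\le0$ for all $p,q,x$;
\item \emph{regular} if $J_{0u}$ has no zero whenever $u$ is a vertex of $\conv(S)$.
\end{itemize}
Pairwise priors have constant couplings and are therefore regular. For fixed $m$, every irregular prior satisfies one of finitely many nontrivial linear equations $J_{0w}(x)=0$.

\subsection{Layouts of planar graphs}

We start with the fractional points that will witness the failure of $\LP_r$.

\begin{lemma}\label{le:cycle}
Let $Q_1,\dots,Q_n\subseteq V$, $n\ge3$, be disjoint sets, viewed as the nodes of a cycle, and let $s_1,\dots,s_n\in\{0,1\}$. Fix the values of all other pixels. Suppose that the sets meeting any one window lie on an arc with fewer than $n/2$ edges. Then $\LP_r$ has a feasible point with the following properties in every window: the other pixels take their fixed values, each $Q_i$ has a single uniformly random color $t_i$, and $t_{i+1}=t_i\oplus s_i$ if the window meets both $Q_i$ and $Q_{i+1}$.
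\end{lemma}
\begin{proof}
For each window choose such an arc, and give probability $1/2$ to each of the two solutions of the equations $t_{i+1}=t_i\oplus s_i$ along it. If $Q_i$ and $Q_j$ both meet two windows, then both arcs contain the unique arc from $i$ to $j$ with fewer than $n/2$ edges. They thus prescribe the same $t_i\oplus t_j$, and the distributions are consistent.
\end{proof}

As in~\cite{Bar}, we reduce from the stable set problem. Throughout, $G$ is a planar graph of maximum degree three. Computing its stability number $\stab(G)$ is NP-hard~\cite{GJ}. In polynomial time one can draw $G$ in a square grid of polynomial size, with nodes at grid points and edges along internally disjoint grid paths~\cite{TT}. Scaling by a large even number $K$ gives a \emph{$K$-drawing}. Its lattice points induce a subdivision of $G$ in the square lattice. On each edge we select one straight segment of length $K$ and call its center the \emph{midpoint} of the edge. A midpoint has distance at least $K/2$ from the part of the drawing outside its segment.

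A \emph{layout} of $G$ consists of a finite set $F\subset\Z^2$ and a finitely supported \emph{background} $\bar x\in\{0,1\}^{\Z^2\setminus F}$ such that:
\begin{itemize}
\item[(L1)] the induced graph $\Gamma[F]$ is a triangle-free subdivision of $G$;
\item[(L2)] all edges of $\Gamma[F]$ have nonzero coupling, and each path that replaces an edge of $G$ contains an odd number of positive couplings.
\end{itemize}
By (L1) and~\eqref{eq:common}, the couplings in (L2) are determined by $\bar x$. We say that $f$ \emph{admits layouts} if, for all large $K$, every $K$-drawing can be turned into a layout in polynomial time as follows. First apply an injective linear map $\Z^2\to\Z^2$ and take the zero background. Then make changes within bounded distance of the nodes, bends and midpoints. The map and the bound may depend only on $f$.

\begin{lemma}\label{le:layout}
A prior that admits layouts is hard, with or without padding.
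\end{lemma}
\begin{proof}
Take a layout of $G$. Let $V$ contain the support of $\bar x$ and all patches meeting $F$. For $p\in V\setminus F$ put $h_p=N(1-2\bar x_p)$ with $N>m^2(\max f-\min f)$. Then every optimal solution agrees with $\bar x$. With these pixels fixed, $E$ is quadratic, and its nonlinear terms are $J_{pq}x_px_q$ for the edges $pq$ of $\Gamma[F]$.

Mark one edge on each path. Complementing an interior variable of a path changes the signs of its two couplings. By (L2) we can thus make the marked couplings positive and all others negative. Call the resulting variables $t_p$. The data term on $F$ can be chosen so that, up to a constant,
\begin{equation}\label{eq:wire}
E=\sum_{pq\text{ marked}}|J_{pq}|\,t_pt_q+\sum_{pq\text{ unmarked}}\tfrac12|J_{pq}|(t_p-t_q)^2-\varepsilon\sum_{p\in V(G)}t_p,
\end{equation}
where $\varepsilon=\frac12\min|J_{pq}|$. A path costs at least $\varepsilon$ if both of its ends equal $1$. Otherwise it can be completed at cost zero. Hence the minimum of~\eqref{eq:wire} is $-\varepsilon\,\stab(G)$, which proves NP-hardness.

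Now let $G$ be a triangle, drawn on the boundary of a $K\times K$ square. Then $\Gamma[F]$ is a cycle whose length grows with $K$, while each window meets it within an arc of length bounded independently of $K$. For large $K$, apply Lemma~\ref{le:cycle} to the single pixels of $F$, requiring $t_p\ne t_q$ on marked edges and $t_p=t_q$ on the others. The resulting point gives~\eqref{eq:wire} the value $-3\varepsilon/2<-\varepsilon$.
\end{proof}

The same construction excludes all small LPs, unconditionally. Suppose that $\min E=\min\{c^Tz+\sum_ph_pz_p:z\in R\}$ for all $h$, where $c$ and the polyhedron $R$ depend only on $V$. Compare the superdifferentials of the two sides at the data term of~\eqref{eq:wire} with $\varepsilon=0$. This shows that a face of $R$ projects onto the convex hull of the optimal images, and hence onto the stable set polytope of $G$. There are cubic planar graphs for which this polytope has superpolynomial extension complexity~\cite[Section~3.4]{AT}. So the number of inequalities defining $R$ is not polynomial in $|V|$.

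\subsection{Regular priors}

The difficulty in building a layout is that interactions cannot be deleted. We route the graph along vertices of $\conv(S)$, where paths have no chords, and we use the other interactions only to correct signs.

\begin{theorem}\label{th:dich}
Let $f$ be a regular prior. If $f$ is one-dimensional or switchable, then the padded version of Problem~\ref{map} is solvable in polynomial time. Otherwise $f$ is hard, with or without padding.
\end{theorem}
\begin{proof}
In the padded problem the mixed second differences of $E$ are the couplings. If $f$ is one-dimensional, then $E$ splits over parallel lines into problems of bounded bandwidth, which dynamic programming solves. If $f$ is switchable, then $x\mapsto E(x\oplus\xi)$ is submodular and can be minimized in polynomial time~\cite{GLS}. Suppose that neither holds. By Lemma~\ref{le:layout} it suffices to construct layouts.

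\smallskip\noindent\emph{Step 1: an induced subdivision.}
Choose $u,v\in S$ maximizing $|\det(u,v)|$. By bilinearity we may take them to be vertices of $\conv(S)$. In this proof, $(i,j)$ denotes $iu+jv$. Cramer's rule gives $S\subseteq[-1,1]^2$. By maximality, $S$ does not contain both $(1,1)$ and $(1,-1)$. Replacing $v$ by $-v$ if necessary, assume $(1,-1)\notin S$. If $(1,1)\in S$, then it is a vertex of $\conv(S)$. Thus $\Lambda:=\Z u+\Z v$ induces in $\Gamma$ a square lattice, possibly with the diagonals $\pm(1,1)$. By regularity, the couplings on its edges never vanish.

Place the $K$-drawing in $\Lambda$. If $(1,1)\in S$, an unwanted edge appears at each node or bend that uses both directions $(-1,0),(0,1)$, or both directions $(1,0),(0,-1)$. There are no other unwanted edges. Take such a point as the origin. Its degree is at most three. By the symmetries $(i,j)\mapsto(j,i)$ and $(i,j)\mapsto(-i,-j)$ of $\Gamma[\Lambda]$, we may assume that $(-1,0)$ and $(0,1)$ are used and $(0,-1)$ is not. Replace $(-1,0)$ by the two points $(-1,-1),(-2,-1)$. The path now runs $(0,0),(-1,-1),(-2,-1),(-2,0)$, and no unwanted edge remains there. This gives (L1), with nonzero couplings.

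To obtain (L2), we construct two induced paths, each with a finitely supported background, that agree with the line $\Z u$ outside a bounded region. Their couplings will be nonzero, and their numbers of positive couplings in that region will differ in parity. The same construction applies to $\Z v$. We then insert at each midpoint whichever of the two makes the count odd. For large $K$ these insertions do not interfere with the rest of the drawing.

\smallskip\noindent\emph{Step 2: the case where $J_{0u}$ takes both signs.}
Keep the straight line, and use two backgrounds, supported on the common neighbors of $0$ and $u$, that give $J_{0u}$ opposite signs. Such a neighbor $p$ is not adjacent to $2u$, since otherwise the vertex $u$ would be the average of the distinct points $p,\,2u-p\in S$. It is not adjacent to $ku$ for $k\ge3$, since $S\subseteq[-1,1]^2$. Symmetrically, it is not adjacent to $ku$ for $k\le-1$. By~\eqref{eq:common}, all other couplings on the line are the same for the two backgrounds.

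\smallskip\noindent\emph{Step 3: the case where $J_{0u}$ has constant sign.}
Call $w\in S$ \emph{forward} if its first coordinate is nonnegative and $w+u\notin S$. For each $w\in S$, one of $\pm w$ is forward. This is clear if the first coordinate is nonzero, and otherwise it holds because $u+w$ and $u-w$ cannot both lie in $S$. Moreover $(0,-1)$ is forward, and so is one of $(0,1)$ and $(1,1)$.

A \emph{signed step} is a pair $[w,\sigma]\in\Z^2\times\Z_2$ such that either $\sigma=1$ and $J_{0w}$ takes a positive value, or $\sigma=0$ and $J_{0w}$ takes a negative value. The set of signed steps is closed under negation. We claim that $[0,1]$ is a sum of signed steps; this is Harary's balance criterion~\cite{Har} in our setting. If it is not, the group generated by the signed steps is the graph of a homomorphism $\chi:\langle S\rangle\to\Z_2$. Choose a representative $p$ of each coset of $\langle S\rangle$ and put $\xi_{p+w}=\chi(w)$. This $\xi$ shows that $f$ is switchable, a contradiction.

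Move the steps that are not forward to the other side of this sum. We obtain two lists of forward signed steps with the same total displacement $d$ and different totals of $\sigma$. Append to both lists the same number of copies of the first list, so that the displacement becomes a multiple of $d$ lying in $\Lambda$. Then append to both the same forward steps from $(0,-1),(0,1),(1,1)$, so that the displacement lies in $\Z u$.

Turn each list into a path starting at $0$ by inserting at least three steps $u$ before, between and after the listed steps. Use the same total number of inserted steps for both lists, and extend both paths along $\Z u$ in both directions. The difference between a node and an earlier, nonconsecutive node either has first coordinate at least $2$ or equals $w+u$ with $w$ forward. So the paths are induced. The common neighbors of the ends of a listed step lie off the path. For different listed steps these sets are disjoint, as their first coordinates show. By~\eqref{eq:common}, we can choose the background to give every listed step a nonzero coupling of its prescribed sign. All inserted steps have the same sign, whatever the background. The two parities therefore differ.
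\end{proof}

\subsection{Priors solvable by matching}

We next show that Theorem~\ref{th:dich} is false without regularity. For a pattern $M\in\{0,1\}^{m\times m}$, let $f_M$ equal $1$ on $M$ and $0$ elsewhere. Call $M$ \emph{aperiodic} if, whenever two distinct patches share at least $m/2$ pixels, the copies of $M$ on them disagree in at least $17$ shared pixels.

\begin{theorem}\label{th:match}
If $M$ is aperiodic, then $f_M$ is neither one-dimensional nor switchable, but Problem~\ref{map} is solvable in polynomial time, with or without padding. The fraction of aperiodic patterns tends to one as $m\to\infty$.
\end{theorem}
\begin{proof}
For a fixed nonzero shift, the pairs of compared entries of $M$ form disjoint paths. For uniformly random $M$, their disagreements are thus independent fair bits. There are fewer than $4m^2$ shifts, and each violates aperiodicity with probability $O(m^{16}2^{-m/2})$. This proves the last claim.

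Let $M$ be aperiodic. Let $x$ equal $M$ on a patch $C$, and take three pixels of a central $2\times2$ block of $C$. Any other patch containing one of them shares at least $m/2$ pixels with $C$, so changing two pixels cannot make it equal to $M$. Hence $J_{pq}(x)=(-1)^{x_p+x_q}$ for each pair of the three pixels. The pixels are not collinear, so $f_M$ is not one-dimensional. The product of the three couplings is positive and is unchanged by switching, so $f_M$ is not switchable.

Call a patch \emph{near} for $x$ if $x$ differs from $M$ in at most $8$ of its pixels. Among three patches through a common pixel, two have horizontal offset at most $(m-1)/2$, and so share at least $m/2$ pixels. By aperiodicity,
\begin{equation}\label{eq:two}
\text{for every $x$, each pixel lies in at most two near patches.}
\end{equation}

Let $y$ minimize the data term alone, and let $\D$ be the set of patches in $\C$ that are near for $y$. Put
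$$
E'(x):=|\{C\in\D:x_C=M\}|+\sum_ph_px_p\le E(x).
$$
With $t_p=x_p\oplus y_p$, minimizing $E'$ amounts to minimizing $\sum_{C\in\D}s_C+\sum_p|h_p|t_p$ over binary $s,t$ subject to
$$
s_C+\sum_{p\in C:\,y_p=M_p}t_p+\sum_{p\in C:\,y_p\ne M_p}(1-t_p)\ge1,\qquad\forall C\in\D.
$$
Here $M$ is placed on $C$, and $t_p=0$ outside $V$. By~\eqref{eq:two}, the absolute values in each column of the constraint matrix sum to at most two. Integer programs with this property are solvable in polynomial time by matching~\cite{EJ}.

Take a minimizer $x$ of $E'$, and reset single pixels to their values in $y$ as long as $E'$ does not increase. If $x_p\ne y_p$ afterwards, then resetting $p$ must create a copy of $M$. So there is a patch $C_p$ on which $x$ differs from $M$ exactly at $p$. The patches $C_p$ are distinct and near for $x$. If $p$ lies in a patch $C$, then $C_p$ contains one of the four corners of $C$. By~\eqref{eq:two}, $x$ and $y$ therefore differ in at most $8$ pixels of any patch. It follows that every $C\in\C$ with $x_C=M$ belongs to $\D$. Thus $E(x)=E'(x)$, and $x$ minimizes $E$.
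\end{proof}

We do not have a classification of all irregular priors.

\section{First application: pattern-based potentials}\label{sec:pattern}

From now on $m=2$, and there is no padding. A \emph{pattern-based} prior takes the value $0$ on constant patches, $a$ when one pixel differs from the other three, $b$ on patches split into two rows or two columns of opposite color, and $c$ on the two checkerboards. In the notation of~\cite{KW}, $(a,b,c)=(\varphi_1-\varphi_2,\,\varphi_1-\varphi_3,\,\varphi_1-\varphi_4)$.

\begin{theorem}\label{th:pattern}
For a pattern-based prior, the clique LP is sharp for all $V$ and $h$ if and only if one of the following holds:
\begin{itemize}
\item[(A)] $c\le2a\le2b$, and $2a$ lies in the closed interval with endpoints $b$ and $b+c$;
\item[(B)] $b=2a$ and $c=0$.
\end{itemize}
Every other pattern-based prior is hard.
\end{theorem}
\begin{proof}
The mixed second difference of $f$ in two pixels of a patch depends only on their position and on whether the other two pixels agree:
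$$
\begin{array}{l|ll}
&\text{others agree}&\text{others disagree}\\\hline
\text{diagonal pair}&d_0=c-2a&d_1=2a-2b\\
\text{side pair}&s_0=b-2a&s_1=2a-b-c
\end{array}
$$
Note that $d_0-d_1=s_0-s_1$. Condition (A) says that $d_0,d_1\le0$ and $s_0s_1\ge0$. Condition (B) says that $s_0=s_1=0$.

Under (A), either every patch term is submodular, or it becomes so after complementing the pixels $(i,j)$ with $i+j$ odd. Under (B) the same holds with the pixels having $i$ odd. Complementing variables does not affect sharpness. Among all distributions with marginals $z_p$, the expectation of a submodular function is minimized by setting $x_p=1$ when $z_p\ge\theta$, for a uniformly random $\theta\in(0,1]$; see~\cite{Lov}. Using the same $\theta$ in all patches rounds any feasible point of the clique LP to a random image of no larger expected cost. So the clique LP is sharp.

Suppose that (A) and (B) both fail. Then $s_0,s_1$ are not both zero. Neither are $d_0,d_1$, since otherwise $s_0=s_1$ and (A) holds. Also, either $\max(d_0,d_1)>0$ or $s_0s_1<0$. In both cases we can choose $d\in\{d_0,d_1\}$ and $s,s'\in\{s_0,s_1\}$ with $ss'd>0$.

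Place a $K$-drawing in the lattice generated by $(1,1)$ and $(1,-1)$. At a midpoint we allow the path $(0,0),(1,1),(2,2)$ to be replaced by the detour
$$(0,0),\ (1,0),\ (2,1),\ (2,2),$$
up to translation and rotation. With or without detours, two chosen pixels share a patch only if they are adjacent in the subdivision.

Each patch containing an edge of the subdivision has two background pixels; join them by an auxiliary edge. The auxiliary graph is a forest. Indeed, its components are single edges along straight segments, and paths with at most three edges around nodes and bends. At a detour they are the path $(-1,0),(0,-1),(1,-1)$, the path $(3,1),(3,2),(2,3)$, and the star with center $(1,1)$ and leaves $(0,1),(2,0),(1,2)$. We may therefore prescribe agreement or disagreement on each auxiliary edge independently.

Give every diagonal edge the coupling $d$, and give the two side edges of a detour the couplings $2s$ and $2s'$. A detour replaces the couplings $d,d$, of which an even number are positive, by $2s,d,2s'$, of which an odd number are positive. Using detours where needed gives a layout, and Lemma~\ref{le:layout} completes the proof.
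\end{proof}

\section{Second application: the synthetic benchmark}\label{sec:bench}

The benchmark of~\cite{CR,KW} has $\varphi=(-10,-20,-30,-40)$ and $\alpha=25$. After division by $10$,
\begin{equation}\label{eq:bench}
(a,b,c)=(1,2,3),\qquad h_p=\tfrac52(1-2y_p),\qquad y\in\{0,1\}^V.
\end{equation}
This prior is hard by Theorem~\ref{th:pattern}. However, Lemma~\ref{le:layout} needs data terms that freeze some pixels and finely balance others, and~\eqref{eq:bench} provides neither. We instead represent each variable by a small black shape that is only just worth keeping.

Let $X$ and $Y$ be the sets of black pixels of $x$ and $y$. Put $g(k):=\min(k,4-k)$ and $\per(X):=\sum_Cg(|X\cap C|)$, and let $\chk(X)$ be the number of checkerboard patches. Then
\begin{equation}\label{eq:energy}
E(X)=\per(X)+\chk(X)-\tfrac52|X\cap Y|+\tfrac52|X\setminus Y|.
\end{equation}

\subsection{Crosses and bars}

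The first coordinate of a pixel is its column. A \emph{piece} is a copy, under translation and rotation, of
$$
\text{the \emph{cross} }\{(0,0),(\pm1,0),(0,\pm1)\}\quad\text{or the \emph{bar} }
\big(\{0,\dots,6\}\times\{1\}\big)\cup\big(\{1,2,4,5,6,7\}\times\{0\}\big).
$$
The \emph{tips} of the cross are its four outer pixels, and those of the bar are $(0,1)$ and $(7,0)$. A single piece creates no checkerboard patch. We always assume that the patches meeting a piece lie in $V$.

\begin{lemma}\label{le:piece}
Let $Q$ be a piece and put $\gamma(Z):=\frac52|Z|-\per(Z)$. Then $\gamma(Q)=\frac12$, and $\gamma(Z)\le0$ for every $Z\subsetneq Q$.
\end{lemma}
\begin{proof}
A subset $Z$ of the cross without its center has $\per(Z)=4|Z|$. If $Z$ consists of the center and $0,1,2,3,4$ tips, then $\per(Z)$ is $4$, $8$, at least $10$, $12$, $12$, respectively. This settles the cross.

For a subset $Z$ of the bar, let $n_i$ be the number of its pixels in column $i$. The patches meeting only one row of the bar contribute $2|Z|$ to $\per(Z)$. The others contribute $\sum_ig(n_i+n_{i+1})$. It follows that
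$$
\gamma(Z)=|\{i:n_i=2\}|-\tfrac32|\{i:n_i=1\}|-2\,\big|\{i:\{n_i,n_{i+1}\}=\{0,2\}\}\big|.
$$
Split this expression over the maximal runs of nonempty columns. A run of length one contributes a negative amount. In a longer run each end costs at least $\frac32$, so a positive contribution requires at least four columns with $n_i=2$. Column $3$ is then interior to the run and costs another $\frac32$. Thus all five full columns are needed, and each end must cost exactly $\frac32$. This forces $Z=Q$, and $\gamma(Q)=5-\frac92$.
\end{proof}

Let $Y$ be a disjoint union of pieces. A \emph{contact} is a patch meeting more than one piece. Suppose that the contacts are pairwise disjoint and that each meets $Y$ in just two diagonally opposite tips. Let $G_Y$ be the graph whose nodes are the pieces and whose edges are the contacts.

We place charges on the white pixels of $y$. A patch with two or three pixels of $Y$ puts one unit on each of its white pixels. A patch with one pixel of $Y$ puts one unit on one of its white pixels, of our choice. We call $Y$ \emph{admissible} if the choices can be made so that no pixel receives more than two units.

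\begin{lemma}\label{le:adm}
If $Y$ is admissible, then $\min E=-\frac12\stab(G_Y)$. If moreover $G_Y$ is a cycle on $n$ pieces satisfying the window condition of Lemma~\ref{le:cycle}, then $\LP_r$ has value at most $-n/4$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:piece}, the union of a stable set of $k$ pieces has $E=-k/2$. For the lower bound, take any $X$. We claim that for every patch $C$,
$$
g(|X\cap C|)\ge g(|X\cap Y\cap C|)-|\{p\in X:C\text{ charges }p\}|.
$$
This is trivial if $C$ misses $Y$. If $|Y\cap C|\ge2$, it holds because $g$ is $1$-Lipschitz. If $|Y\cap C|=1$, the right side is at most $1$. It equals $1$ only if $X$ contains the pixel of $Y$ but not the charged pixel, and then the left side is at least $1$.

Summing over patches gives $\per(X)\ge\per(X\cap Y)-2|X\setminus Y|$. As a contact contains only two pixels of $Y$, we have $\per(X\cap Y)=\sum_Q\per(X\cap Q)$. Let $T$ be the set of pieces contained in $X$. By~\eqref{eq:energy} and Lemma~\ref{le:piece},
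$$
E(X)\ge-\tfrac12|T|+\tfrac12|X\setminus Y|+\chk(X).
$$
A contact between two pieces of $T$ either is a checkerboard of $X$ or contains a pixel of $X\setminus Y$. The contacts are disjoint. So if $T$ spans $e(T)$ edges of $G_Y$, then $E(X)\ge-\frac12(|T|-e(T))\ge-\frac12\stab(G_Y)$.

For the second statement, apply Lemma~\ref{le:cycle} to the pieces, with all $s_i=1$ and all other pixels white. No patch is ever a checkerboard, and each piece contributes $-\frac12\gamma(Q)=-\frac14$.
\end{proof}

Each tip lies in two patches that contain no other pixel of its piece. We call the other common pixel of these two patches the \emph{front} of the tip. Henceforth, a patch whose only pixel in $Y$ is $p$ charges
\begin{itemize}
\item the front of $p$, if $p$ is a tip lying in no contact;
\item the pixel diagonally opposite to $p$, if $p$ is a tip lying in a contact;
\item the neighbor of $p$ in the direction perpendicular to the bar, if $p$ is not a tip (this occurs only on bars).
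\end{itemize}

\begin{figure}[ht]
\centering
\begin{minipage}{0.45\textwidth}
\begin{verbatim}
. . 2 1 1 2 2 2 2 2 2 . . . . .
. 1 # 2 # # # # # # # 1 1 2 . .
2 # # # 2 # # 2 # # # # 2 # 1 .
. 1 # 2 2 2 2 . 2 2 2 2 # # # 2
. 1 2 # 1 1 2 . . . . 2 2 # 1 .
. 2 # # # 2 # 1 1 2 1 1 # 2 1 .
. . 1 # 2 # # # 2 # 2 # # # 2 .
. . . 2 1 1 # 2 # # # 2 # 1 . .
. . . . . . 2 1 1 # 1 1 2 . . .
. . . . . . . . . 2 . . . . . .
\end{verbatim}
\end{minipage}\qquad
\begin{minipage}{0.35\textwidth}
\begin{verbatim}
# 1 1 . . . . . . . . .
# # 2 2 2 2 2 2 2 . . .
# 2 # # # # # # # 1 1 2
2 1 1 # # 2 # # # # 2 #
. . . 2 2 . 2 2 2 2 # #
. . . . . . . . . 1 1 #
\end{verbatim}
\end{minipage}
\caption{Black pixels are marked \texttt{\#}. Each white pixel shows its charge, with a dot for zero. Left: the image of Example~\ref{ex:seven}. Right: columns $0,\dots,11$ and rows $1,0,\dots,-4$ of the detour in the proof of Theorem~\ref{th:bench}.}
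\label{fig:charges}
\end{figure}

\begin{example}\label{ex:seven}
The $10\times16$ image on the left of Figure~\ref{fig:charges} consists of one bar and six crosses, and $G_Y$ is a cycle of length seven. The displayed charges show that $Y$ is admissible, so $\min E=-\frac32$. The only nonconsecutive pieces that meet a common $3\times3$ window are the bar and the second cross from the left, which have distance two on the cycle. Hence $\LP_3$ has value at most $-\frac74$. Neither the clique LP nor the multi-clique LP is sharp on this image, or on any extension of it by white pixels.
\end{example}

\subsection{Hardness of the benchmark}

\begin{theorem}\label{th:bench}
With the parameters~\eqref{eq:bench} and input $y\in\{0,1\}^V$, Problem~\ref{map} is NP-hard. For every $r$ there is an image $y$ on which $\LP_r$ is not sharp.
\end{theorem}
\begin{proof}
Let $\Lambda$ be the lattice generated by $(3,1)$ and $(-1,3)$. It consists of the pixels $(i,j)$ with $i\equiv3j\pmod{10}$, and it is invariant under quarter turns. Crosses centered on $\Lambda$ are disjoint. Two of them meet a common patch exactly when their centers differ by $\pm(3,1)$ or $\pm(-1,3)$. They then have a single contact, formed by two tips and their fronts. A pixel is the tip or front of at most one such cross, and a tip lies in at most one contact. So the contacts are pairwise disjoint.

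We claim that any set of these crosses is admissible, provided it does not occupy all four corners of a lattice square. Relative to its center, a cross is responsible for one unit on each of $(\pm1,\pm1)$, and for the charges due to its tips. The tip $(1,0)$ accounts for two units on $(2,0)$ if it lies in no contact. Otherwise it accounts for one unit on $(2,0)$ and one on $(2,-1)$. The other tips are obtained by rotation. Up to quarter turns and translations by $\Lambda$, only two pixels are thus ever charged.
\begin{itemize}
\item The pixel $(1,1)$ is charged only by the crosses at $(0,0)$ and $(3,1)$. If both are present, each gives one unit. If one is present, it gives at most two.
\item The pixel $(1,2)$ receives one unit for each contact among the crosses at $(0,0)$, $(3,1)$, $(2,4)$ and $(-1,3)$. At most three of these are present, so there are at most two such contacts.
\end{itemize}
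This proves the claim.

Place a $K$-drawing of $G$ in $\Lambda$ and put a cross at each of its lattice points. Then $G_Y$ is a subdivision of $G$. We can change the parity of any subdivided edge at its midpoint. After a translation and a rotation, the edge passes through the centers $k(3,1)$, $0\le k\le5$. Replace the four crosses with $1\le k\le4$ by five pieces: the bar translated by $(2,-2)$, and the crosses centered at
$$(11,-3),\quad(14,-2),\quad(17,-1),\quad(16,2).$$
These centers lie in $\Lambda$ and form an induced lattice path leading to $(15,5)$. By the claim, the crosses alone remain admissible. The tips $(2,-1)$ and $(9,-2)$ of the bar make contact with the crosses at $(0,0)$ and $(11,-3)$. The bar has no other contacts, and these two are disjoint from all others. Adding the bar changes charges only in the region shown on the right of Figure~\ref{fig:charges}, where none exceeds two.

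In polynomial time we thus obtain an admissible $Y$ such that $G_Y$ arises from $G$ by inserting an even number of nodes into each edge. Inserting two nodes into an edge raises the stability number by exactly one. If $2k$ nodes were inserted in total, Lemma~\ref{le:adm} gives $\min E=-\frac12(\stab(G)+k)$. This proves NP-hardness.

If $G$ is a triangle and $K$ is large compared to $r$, then $G_Y$ is a cycle of odd length $n$ satisfying the window condition. By Lemma~\ref{le:adm}, $\LP_r$ has value at most $-n/4<-(n-1)/4=\min E$.
\end{proof}

\subsection{Random images}

Finally, we show that Example~\ref{ex:seven} causes failure regardless of what the rest of the image contains.

\begin{prop}\label{pr:random}
For every $\eta\in(0,\frac12]$ there is $\kappa>0$ such that the following holds for all large $n$. Let $y$ be obtained from any $n\times n$ ground truth by flipping each pixel independently with probability $\eta$. With the parameters~\eqref{eq:bench}, the probability that the clique LP or the multi-clique LP is sharp is at most $e^{-\kappa n^2}$.
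\end{prop}
\begin{proof}
Fix $R$ with $(24/19)^R>L^2$, where $L=4R+21$. Call an $L\times L$ block \emph{bad} if on this block $y$ consists of Example~\ref{ex:seven}, placed within $\ell_\infty$-distance $8$ of the center, and is otherwise white. Disjoint blocks are bad independently, each with probability at least $\eta^{L^2}$. It thus suffices to show that $\LP_3$ is not sharp when some block is bad.

Let $X$ be optimal. Let ring $k$ be the set of pixels at $\ell_\infty$-distance $k$ from the center of a bad block, and put $k_0=R+10$. For $0\le t\le R$, let $s_t$ be the number of pixels of $X$ in the annulus formed by the rings $k_0-t,\dots,k_0+t$. Making these pixels white lowers the data term by $\frac52s_t$, and it brings all patches inside the annulus to cost zero. Any other patch that changes contains a pixel of $X$ on ring $k_0\pm t$. Each such pixel lies in four patches, and the cost of a patch rises by at most $3$. By optimality,
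$$\tfrac52s_t\le12(s_t-s_{t-1}),\qquad1\le t\le R.$$
Hence $L^2\ge s_R\ge(24/19)^Rs_0$, and so $s_0=0$.

Ring $k_0$ therefore splits $X$ into an inner and an outer part that meet no common patch. By Example~\ref{ex:seven},
$$\min E=E(X_{\rm out})+E(X_{\rm in})\ge E(X_{\rm out})-\tfrac32.$$
Now apply Lemma~\ref{le:cycle} to the seven pieces with all $s_i=1$, fixing the other pixels according to $X_{\rm out}$. This gives a feasible point of $\LP_3$ of value $E(X_{\rm out})-\frac74$.
\end{proof}

The constant $\kappa$ from this proof is extremely small, so the proposition is consistent with the experiments of~\cite{KW} on images of size up to $100\times100$. We do not know at what size failures become likely.

\end{document}
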